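# Approximation of Implicit Functions with Barron-Type Data: Matching Bounds for Optimal Policies under a Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of one-hidden-layer approximations of optimal policies is estimated for deterministic, unconstrained $N$-stage problems. The rewards satisfy a curvature condition, which is strong concavity when there is no discounting. Each reward is a quadratic function plus a term whose gradient has a bounded Fourier moment with respect to a weight $w$. The weight is log-concave and grows at least like a power greater than one. This moment is not required to be small.

An affine map plus $n$ cosine units, shared by all components, approximates every optimal policy within $C/w(c\ln n)$ on the ball of radius $n^{1/4}$. The constants depend on neither the dimension nor the horizon. For large $n$ and dimension at least $C\ln n$, some such problems force an error of at least $c/w(C\ln n)$ on any $n$ ridge or radial units. In this range the worst-case error has order $(\ln n)^{-\sigma}$ for gradients of Barron order $\sigma>1$, and it decays like a power of $n$ exactly when $w$ grows exponentially. The upper bound follows from an implicit function theorem with dimension-independent constants, which also applies to diagonally dominant networks of subsystems.

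## 1. Introduction

Linear combinations of $n$ adjustable computational units approximate certain functions of $d$ variables at the rate $n^{-1/2}$. This holds for functions with a bounded first Fourier moment [1] and for functions with suitable integral representations [2]. Gnecco and Sanguineti [3] proved such a bound, in terms of Rademacher complexity, for vector-valued functions whose components share the same units.

Their motivation was the approximation of optimal policies in $N$-stage optimization. Their bound applies when all components of the policy have integral representations dominated by one density. However, a policy is defined only implicitly, by a maximization, and [3, Section 6] leaves open which properties of the rewards produce this structure. The related work [4] relies on smoothness of an order that grows with $d$. The following question remains: *if the rewards can be approximated without the curse of dimensionality, how many units do the optimal policies need?*

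The closest results known to us concern Hamilton–Jacobi–Bellman equations with diffusion. Feng and Lu [5] obtain the rate $n^{-1/2}$ when the discount rate is large compared with the Barron norms of the data. Ji and Wang [6] treat short horizons. In both cases the restriction keeps an iteration inside a ball of a Barron space. For nonlinear variational equations, Marwah et al. [7] follow the Barron norm along a gradient iteration and obtain a bound that is in general superpolynomial in the reciprocal of the accuracy $\epsilon$. For certain compositions of fixed depth, sizes exponential in a power of $1/\epsilon$ are obtained in [8, 9]. Deep networks for Bellman equations with finite action sets are studied in [10].

We answer the question for unconstrained problems that satisfy a curvature condition. Suppose that the gradient of the nonquadratic part of the rewards has a bounded Fourier moment with an admissible weight $w$ (see Section 2). In dimension $d\ge C\ln n$, and on balls of radius between $C\sqrt{\ln n}$ and $n^{1/4}$, we prove that

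$$\frac{c}{w(C\ln n)}\ \le\ \text{worst-case error with } n \text{ shared units}\ \le\ \frac{C}{w(c\ln n)}. \tag{1.1}$$

The upper bound holds in every dimension and for every horizon, and the nonquadratic part may be of any fixed size. The lower bound holds even for one stage and an arbitrarily small nonquadratic part. It allows arbitrary profiles and coefficients. So the number of units is exponential in the bandwidth needed to resolve the rewards. Exponential weights give polynomially many units, whereas no finite Barron order does. For exponential weights, (1.1) does not identify the exponent of $n$.

To prove the upper bound, we deform the optimality equations by a complex parameter $z$. Near $z=0$, the Taylor coefficients of the solution have controlled Barron norms. Along the way to $z=1$, only pointwise bounds are needed. A conformal change of variable combines the two kinds of information. This last device is classical, and we use it as in Barvinok's interpolation method [11]. The main additional ingredient is a deformation that damps each frequency at its own rate and has zero derivative at $z=1$. It gives the correct rate for nonanalytic data.

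Section 2 fixes the notation. Section 3 proves the implicit function theorem, and Section 4 derives the upper bound for policies. Section 5 proves the lower bound and shows that, with discounting, strong concavity cannot replace the curvature condition. Section 6 treats networks of subsystems.

## 2. Notations and definitions

Normed spaces are real and finite-dimensional, and products carry the maximum of the norms. Unless otherwise stated, $\mathbb R^d$ carries the Euclidean norm $|\cdot|$. The complexification $V_{\mathbb C}$ of $V$ is normed by
$$\|v\|=\sup\{|\langle \ell,v\rangle| : \ell\in V^*,\ \|\ell\|\le1\}.$$
With this choice, real linear maps keep their norms.

A continuous function $w:[0,\infty)\to[1,\infty)$ is an *admissible weight* if $w(0)=1$, $\ln w$ is concave, and
$$w(r)\ge c_w(1+r)^\sigma\quad\text{for some } c_w>0,\ \sigma>1 .$$
Examples are $(1+r)^\sigma$ with $\sigma>1$, and $e^{ar^\theta}$ with $a>0$ and $0<\theta\le1$. An admissible weight is increasing, $r^{-1}\ln w(r)$ is nonincreasing, and $w(r)\le w(1)^{1+r}$. Its dilations are admissible.

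Let $f(x)=\int_{X^*}e^{i\langle\xi,x\rangle}d\nu(\xi)$ on $X$, where $\nu$ is a finite $V_{\mathbb C}$-valued measure. We set
$$\|f\|_w=\int w(\|\xi\|)\,d|\nu|(\xi),\qquad \|f\|_{\mathcal B}=\int(1+\|\xi\|)\,d|\nu|(\xi).$$
The *Barron norm* $\|\cdot\|_{\mathcal B}$ is submultiplicative on scalar functions. If $T$ is an affine map whose linear part has norm at most $a$, then
$$\|f\circ T\|_{w(\cdot/a)}\le\|f\|_w. \tag{2.1}$$

A *unit* is a function $\psi(\langle t,x\rangle)$ or $\psi(|x-t|)$, where $t\in\mathbb R^d$ and $\psi$ is any locally bounded Borel function. For $g:\mathbb R^d\to\mathbb R^k$, let
$$e_n^*(g,\rho)=\inf\ \sup_{|x|\le\rho}\Big|g(x)-T(x)-\sum_{j=1}^n c_j\phi_j(x)\Big|.$$
The infimum is over affine maps $T$, vectors $c_j\in\mathbb R^k$, and units $\phi_j$. We write $e_n(g,\rho)$ when only the units $\cos(\langle\xi_j,x\rangle+b_j)$ are allowed. Thus $e_n^*\le e_n$.

We use two classical theorems.

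* *Hadamard* [12, Theorem 5.3.10]. If $G:V\to V$ is $C^1$ and $\|DG(v)^{-1}\|\le\Gamma$ for all $v$, then $G$ is a diffeomorphism of $V$. Its inverse is therefore $\Gamma$-Lipschitz.
* *Kellogg–Warschawski* [13, Theorem 3.5]. A conformal map of the unit disc onto the interior of a Jordan curve with Hölder continuous tangent has bounded derivative.

The positive constants $c,C$ may change from line to line. They depend only on the parameters named in the statement being proved.

## 3. A bound for the approximation of implicitly defined functions

**Theorem 3.1.** *Let $w$ be admissible and $B,\Gamma\ge1$. Suppose that $F:X\times V\to V$ satisfies*

(i) *$\|\langle\ell,F\rangle\|_w\le B$ for every $\ell\in V^*$ with $\|\ell\|\le1$;*

(ii) *$\|(I-sD_uF(x,u))^{-1}\|\le\Gamma$ for all $s\in[0,1]$, $x\in X$, and $u\in V$.*

*Then $u=F(x,u)$ has a unique solution $u(x)$ for each $x$. For every $K\ge1$ there is $u^K:X\to V$ such that*
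$$\sup_{x\in X}\|u(x)-u^K(x)\|\le\frac{C}{w(K)},\qquad \|Pu^K\|_{\mathcal B}\le e^{CK}\|PF\|_w \tag{3.1}$$
*for every linear map $P$ from $V$ to a normed space. The constant $C$ depends only on $w,B,\Gamma$.*

*Proof.* For $\omega=(\zeta,\xi)\in X^*\times V^*$, write
$$\|\omega\|=\|\zeta\|+\|\xi\|,\qquad e_\omega(x,v)=e^{i\langle\zeta,x\rangle+i\langle\xi,v\rangle}.$$
Let $F=\int e_\omega\,d\nu$. By (i), every scalar Borel function $\phi$ with $\phi/w$ bounded satisfies
$$\Big\|\int\phi\,d\nu\Big\|\le B\sup_\omega\frac{|\phi(\omega)|}{w(\|\omega\|)}. \tag{3.2}$$
The map $F$ is $C^1$, so Hadamard's theorem gives the existence and uniqueness of $u(x)$.

Choose $R\ge1$ such that $Br/w(r)\le1/(2\Gamma)$ for $r\ge R$. It suffices to treat $K\ge R$. Put $k=k(\omega)=1+\lfloor\|\omega\|/R\rfloor$, so that $\|\omega\|/R\le k\le1+\|\omega\|$. Define
$$m_\omega(z)=\begin{cases}1-(1-z^k)^2,&\|\omega\|\le K,\\0,&\|\omega\|>K,\end{cases}\qquad F_z(x,v)=\int m_\omega(z)\,e_\omega(x,v)\,d\nu(\omega).$$
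The map $F_z(x,v)$ is entire in $(z,v)$. It is real for real arguments, because $m_\omega$ is even in $\omega$. In Steps 1 and 2 we fix $x$ and omit it. All estimates are uniform in $x$.

*Step 1: real parameters.* Let $t\in[0,1]$ and $s=2t-t^2$. Then $m_\omega(t)\in[0,1]$, and $m_\omega(t)=s$ for $\|\omega\|<R$. By (3.2), $\|DF_t-sDF\|\le1/(2\Gamma)$ on $V$. Hence
$$\|(I-DF_t)^{-1}\|\le2\Gamma\quad\text{on } V.$$
So $v=F_t(v)$ has a unique real solution $U(t)$, which is continuous in $t$. We have $U(0)=0$ and $\|U(t)\|\le B$. Since $\|F-F_1\|\le B/w(K)$ on $V$,
$$\|u-U(1)\|\le\Gamma B/w(K). \tag{3.3}$$

*Step 2: holomorphic extension.* Fix $\gamma\in(1,2]$ with $\gamma<\sigma$. Let $\delta\in(0,1/4]$ be a constant to be chosen, and set
$$\epsilon=\frac{\delta\ln w(K)}{K\ln w(1)},\qquad\text{so that}\quad \delta/K\le\epsilon\le\delta .$$
By concavity, $\epsilon r\le\delta\ln w(r)/\ln w(1)$ for $r\le K$. Therefore, for any given $a>0$ and all sufficiently small $\delta$,
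$$(1+r)^\gamma e^{a\epsilon r}\le c_w^{-\gamma/\sigma}\,w(r),\qquad 0\le r\le K. \tag{3.4}$$
How small $\delta$ must be does not depend on $K$.

Consider the convex domains
$$E=\{a+ib:\ |b|^\gamma<\delta^\gamma(a+\delta)(1-a)\},\qquad \Omega=(1+\epsilon)E\supset[0,1].$$
Let $t=t(z)$ be the point of $[0,1]$ nearest to $z$, and put
$$\Delta(z)=|z-t|\,|1-z|^{\gamma-1}.$$

We claim that $|z|<1$ and $\Delta(z)\le16\delta(1-|z|)$ for $z=a+ib\in E$. If $a<0$, this follows from $|z|\le2\delta$. If $a\ge0$, then $b^2\le|b|^\gamma\le2\delta^\gamma(1-a)$, which gives $1-|z|\ge(1-a)/4$. Since $1/\gamma+\gamma-1\ge1$, we also have
$$\Delta(z)\le|b|(1-a)^{\gamma-1}+|b|^\gamma\le4\delta(1-a).$$
This proves the claim.

The function $\Delta$ is $4$-Lipschitz on $\{|1-z|\le2\}$, because $|z-t|\le|1-z|$. For $z\in\Omega$ and $\kappa=1-|z|/(1+\epsilon)\in(0,1]$, it follows that
$$|z|\le e^{\epsilon-\kappa},\qquad|z-t|\le3\delta,\qquad\Delta(z)\le16\delta\kappa+4\epsilon\le20\delta. \tag{3.5}$$

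Now use the identity
$$m_\omega(z)-m_\omega(t)=(z^k-t^k)\big((1-z^k)+(1-t^k)\big)\qquad(\|\omega\|\le K).$$
For $|z_1|,|z_2|\le e^\epsilon$ we have $|z_1^k-z_2^k|\le e^{\epsilon k}\min\{2,k|z_1-z_2|\}$. Also $\min\{2,y\}\le2y^{\gamma-1}$ and $|1-t|\le|1-z|$. Hence, for $z\in\Omega$,
$$|m_\omega(z)-m_\omega(t)|\le4e^{2\epsilon k}k^\gamma\Delta(z), \tag{3.6}$$
$$|m_\omega(z)-m_\omega(t)|\le6e^{2\epsilon k}(3\delta k)^{\gamma-1},\qquad |m_\omega(z)|\le3e^{2\epsilon k-\kappa k}. \tag{3.7}$$

By (3.2), (3.4), and (3.6),
$$\|F_z(U(t))-U(t)\|\le C_1\Delta(z),$$
where $C_1$ is independent of $\delta$ once $\delta$ is small. Let $C_2=4\Gamma C_1$. Let $\mathcal U_z\subset V_{\mathbb C}$ be the closed ball with center $U(t)$ and radius $C_2\Delta(z)$. For $v\in\mathcal U_z$ and $y=C_2\Delta(z)\|\omega\|$,
$$|e_\omega(v)-e_\omega(U(t))|\le e^y-1\le y^{\gamma-1}e^y .$$
If $16C_2\delta\le1/R$, then (3.5) gives $y\le\kappa k+4C_2\epsilon\|\omega\|$. The damping factor $e^{-\kappa k}$ in (3.7) therefore cancels the main growth of $e_\omega(v)$:
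$$|m_\omega(z)|\,|e_\omega(v)-e_\omega(U(t))|\le3e^{2\epsilon k+4C_2\epsilon\|\omega\|}\,(20C_2\delta\|\omega\|)^{\gamma-1}.$$
Differentiation in $v$ contributes a factor of at most $\|\omega\|$. Combining the last estimate with the first estimate in (3.7), and using (3.2) and (3.4), we get
$$\|DF_z(v)-DF_t(U(t))\|\le C_3\delta^{\gamma-1}\qquad(v\in\mathcal U_z), \tag{3.8}$$
with $C_3$ independent of $\delta$. We now fix $\delta=\delta(w,B,\Gamma)$ so that the preceding requirements hold and $C_3\delta^{\gamma-1}\le1/(4\Gamma)$.

The map
$$v\mapsto v-\big(I-DF_t(U(t))\big)^{-1}\big(v-F_z(v)\big)$$
is $\frac12$-Lipschitz on $\mathcal U_z$ and moves the center by at most half the radius. It has a fixed point $U(z)\in\mathcal U_z$, which solves $U(z)=F_z(U(z))$. On $[0,1]$ this agrees with Step 1, since $\Delta=0$ there.

The iterates started at $U(t(z))$ are continuous in $z$ and converge uniformly, so $U$ is continuous. By (3.8), $I-DF_z(U(z))$ is invertible. The holomorphic implicit function theorem now shows that $U$ is holomorphic on $\Omega$. Moreover, $\|U\|\le C$ there.

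*Step 3: Barron norms of the Taylor coefficients.* Near $z=0$ write $U(z,x)=\sum_{j\ge1}z^ju_j(x)$. The functions $u_j$ are $V$-valued. Comparing coefficients in $U=F_z(U)$ gives
$$Pu_j(x)=\int e^{i\langle\zeta,x\rangle}c_j(\omega,x)\,d(P\nu)(\omega),$$
where $c_j$ is the coefficient of $z^j$ in
$$m_\omega(z)\exp\Big(i\sum_{l\ge1} z^l\langle\xi,u_l(x)\rangle\Big).$$
Since $m_\omega(0)=0$, this coefficient is a polynomial in the functions $\langle\xi,u_l\rangle$ with $l<j$.

Choose $C_0\ge1$ with $1+r\le C_0w(r)$, and let $r_0=1/(3eC_0BR)$. Put
$$\Sigma_J=\sup_{\|\ell\|\le1}\sum_{j=1}^Jr_0^j\|\langle\ell,u_j\rangle\|_{\mathcal B},\qquad\Sigma_0=0.$$
Suppose that $\Sigma_J\le1/R$. Then $e^{\|\xi\|\Sigma_J}\le e^k$. Submultiplicativity and Fubini's theorem give
$$\sum_{j=1}^{J+1}r_0^j\|Pu_j\|_{\mathcal B}\le\int3r_0^k(1+\|\zeta\|)e^{\|\xi\|\Sigma_J}\,d|P\nu|\le3er_0C_0\|PF\|_w=\frac{\|PF\|_w}{BR}.$$
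Taking $P=\ell$ yields $\Sigma_{J+1}\le1/R$. By induction, for every $P$,
$$\sum_{j\ge1}r_0^j\|Pu_j\|_{\mathcal B}\le\|PF\|_w. \tag{3.9}$$

*Step 4: re-expansion.* Let $\varphi$ map the unit disc conformally onto $E$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real coefficients and maps $[0,1)$ onto $[0,1)$. The boundary of $E$ is a regular level curve of a $C^{1,\gamma-1}$ function. Thus $|\varphi'|\le C$ by the Kellogg–Warschawski theorem. This constant does not depend on $K$, because $E$ does not.

Define $y_0\in(0,1)$ by $(1+\epsilon)\varphi(y_0)=1$. Then $1-y_0\ge c\epsilon$. On the unit disc, expand
$$U((1+\epsilon)\varphi(y),x)=\sum_{l\ge1}y^lv_l(x).$$
Cauchy's estimates give $\|v_l(x)\|\le C$. They also give $v_l=\sum_{j\le l}a_{jl}u_j$, with real numbers $a_{jl}$ that are independent of $x$ and satisfy $|a_{jl}|\le2^j$. By (3.9),
$$\|Pv_l\|_{\mathcal B}\le(2/r_0)^l\|PF\|_w.$$

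Set $u^K=\sum_{l\le J}y_0^lv_l$ with $J=\lceil C_4K\rceil$. The second bound in (3.1) follows. If $C_4$ is large enough, the definition of $\epsilon$ gives
$$\|U(1,x)-u^K(x)\|\le C\epsilon^{-1}e^{-c\epsilon J}\le CK\,w(K)^{-2}\le C/w(K).$$
Together with (3.3), this proves the first bound. ∎

To pass from Barron norms to shared units, we use the sampling argument of [1, 2, 3] in the following form.

**Lemma 3.2.** *If $g:\mathbb R^d\to\mathbb R^k$ has $M=\|g\|_{\mathcal B}<\infty$, then $e_n(g,\rho)\le8(1+\rho)M/\sqrt n$.*

*Proof.* Assume $M>0$. Write $d\nu=(a+ia')\,d|\nu|$, where $|a|,|a'|\le1$. Then
$$g(x)=\int\big(a\cos\langle\xi,x\rangle+a'\cos(\langle\xi,x\rangle+\pi/2)\big)\,d|\nu|.$$
Draw $\xi$ from $(1+|\xi|)\,d|\nu|/M$ and choose one of the two terms at random. This gives $g(x)=\mathbb E\,[c\cos(\langle\xi,x\rangle+b)]$ with $(1+|\xi|)|c|\le2M$.

Take $n$ independent copies. By Gaussian symmetrization, the expected uniform error of their average is at most
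$$\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{|x|\le\rho,\ |\ell|\le1}\ \sum_jG_j\langle\ell,c_j\rangle\cos(\langle\xi_j,x\rangle+b_j),$$
where the $G_j$ are independent standard Gaussian variables. Conditionally on the sample, the increments of this process are dominated in mean square by those of
$$\sqrt2\sum_j\big(G_j\langle\ell,c_j\rangle+G_j'|c_j|\langle\xi_j,x\rangle\big),$$
where $(G_j')$ is an independent copy of $(G_j)$. By the Sudakov–Fernique inequality [14, Theorem 7.2.11], the expected suprema are ordered in the same way. The second is at most $2\sqrt2\,M(1+\rho)\sqrt n$. ∎

**Corollary 3.3.** *In Theorem 3.1, let $X=\mathbb R^d$ with the Euclidean or the maximum norm. Let $P:V\to\mathbb R^k$ satisfy $\|P\|\le1$ and $\|PF\|_w\le B$. Then, with $c,C$ depending only on $w,B,\Gamma$,*
$$e_n(Pu,n^{1/4})\le C/w(c\ln n)\qquad(n\ge1).$$

*Proof.* Take $K=(\ln n)/(8C)$, with $C$ as in (3.1). If $K<1$, use $\|u\|\le B$. Otherwise apply Lemma 3.2 to $Pu^K$, noting that both dual norms dominate the Euclidean norm. The error is at most $C/w(K)+16Bn^{-1/8}$. Since $w(r)\le w(1)^{1+r}$, both terms have the required form. ∎

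*Remark 3.4.* A composition of a fixed number of maps is the solution of a triangular system. For such a system $D_uF$ is nilpotent, so (ii) follows from (i). Use maximum norms, and suppose that every scalar component of every layer has $w$-norm at most $B$. Corollary 3.3 then applies to each output, with constants that depend on the depth but not on the widths.

## 4. Bounds for the approximation of optimal policy functions

We use the model of [3, Section 6] without constraints. Given $x_0\in\mathbb R^d$ and $0<\beta\le1$, maximize
$$\sum_{t=0}^{N-1}\beta^th(x_t,x_{t+1})+\beta^Nh_N(x_N) \tag{4.1}$$
over $x_1,\dots,x_N\in\mathbb R^d$. When $\beta<1$ we also allow $N=\infty$, with no final reward. The *optimal policy* $g^o$ maps $x_0$ to the optimal $x_1$. Policies at later stages are first-stage policies of problems of the same form, so it suffices to study $g^o$.

We make two assumptions.

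**(A1)** $h=q+p$ on $\mathbb R^{2d}$ and $h_N=q_N+p_N$ on $\mathbb R^d$. Here $q,q_N$ are polynomials of degree at most two with Hessians of operator norm at most $L$, and $\|\nabla p\|_w,\|\nabla p_N\|_w\le B$.

**(A2)** $h_N$ is concave and, at every point and for all $v,v'\in\mathbb R^d$,
$$-\big\langle\nabla^2h\cdot(v,v'),\,(\beta v,v')\big\rangle\ge\alpha(|v|^2+|v'|^2).$$

Curvature conditions of this kind are familiar from turnpike theory [15]. Testing (A2) on eigenvectors shows that $h$ is $\alpha$-strongly concave, and for $\beta=1$ the two conditions on $h$ coincide. The inequality also holds whenever $h$ is $2\alpha$-strongly concave and $(1-\beta)\sup\|\nabla^2h\|\le\alpha$.

For an example of (A1), take $w(r)=e^r$ and
$$p=\sum_jc_j\tanh(\langle a_j,\cdot\rangle+b_j),\qquad|a_j|\le1 .$$
Then $\|\nabla p\|_w\le C\sum_j|c_j|$ with an absolute constant $C$, because the Fourier transform of $\tanh'$ is a multiple of $\xi/\sinh(\pi\xi/2)$.

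**Theorem 4.1.** *Let $w$ be admissible and $B,L,\alpha>0$. There are $c,C>0$, depending only on these data, such that every problem satisfying* (A1) *and* (A2) *obeys*
$$e_n(g^o,n^{1/4})\le\frac{C}{w(c\ln n)}\qquad(n\ge1).$$
*In particular, the constants do not depend on $d$, $N$, or $\beta$.*

*Proof.* First let $N<\infty$. Since $\nabla p$ is bounded, for each vector $a$ we have
$$\frac1T\int_0^T\nabla^2p(\tau a)\,a\,d\tau\to0\qquad(T\to\infty).$$
The same holds for $p_N$. Averaging (A2) along such rays shows that $q,q_N$ satisfy (A2). By convexity, so do $h^s=q+sp$ and $h_N^s=q_N+sp_N$ for $s\in[0,1]$.

For these rewards the optimal path $\mathbf x=(x_1,\dots,x_N)$ is the unique solution of the Euler equations
$$\nabla_2h^s(x_{t-1},x_t)+\beta\nabla_1h^s(x_t,x_{t+1})=0,\qquad1\le t\le N. \tag{4.2}$$
For $t=N$ the second term is replaced by $\beta\nabla h_N^s(x_N)$. Write the left side as
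$$b(x_0)-M\mathbf x+s\Pi(x_0,\mathbf x),$$
where $M$ is a constant matrix and $\Pi$ collects the terms involving $p$ and $p_N$. The map $b$ is affine, and only its first block depends on $x_0$.

The matrix $H=M-sD_{\mathbf x}\Pi$ is block tridiagonal. Its Euclidean operator norm is at most a constant $\Lambda>\alpha$. With $v_0=0$, assumption (A2) gives
$$\langle H\mathbf v,\mathbf v\rangle=-\sum_{t=0}^{N-1}\big\langle\nabla^2h^s\cdot(v_t,v_{t+1}),(\beta v_t,v_{t+1})\big\rangle-\beta\langle\nabla^2h_N^s\,v_N,v_N\rangle\ge\alpha\sum_{t=1}^N|v_t|^2 .$$
Hence $\|I-\alpha\Lambda^{-2}H\|\le\theta=(1-\alpha^2/\Lambda^2)^{1/2}$, and
$$H^{-1}=\alpha\Lambda^{-2}\sum_{j\ge0}(I-\alpha\Lambda^{-2}H)^j .$$
The $(t,t')$ block of the $j$th term vanishes for $j<|t-t'|$. As in [16], we conclude that
$$\|(H^{-1})_{tt'}\|\le C\theta^{|t-t'|}. \tag{4.3}$$
The case $s=0$ gives the same estimate for $M^{-1}$.

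Let $V=(\mathbb R^d)^N$ with the norm $\max_t|u_t|$. Put $\bar{\mathbf x}(x_0)=M^{-1}b(x_0)$ and
$$F(x_0,\mathbf u)=M^{-1}\Pi(x_0,\bar{\mathbf x}(x_0)+\mathbf u).$$
The optimal path for (4.1) is $\bar{\mathbf x}+\mathbf u$, where $\mathbf u=F(x_0,\mathbf u)$. We check the hypotheses of Theorem 3.1.

By (4.3), $(I-sD_{\mathbf u}F)^{-1}=H^{-1}M$ has norm at most $C$ on $V$. This is (ii).

Also by (4.3), the linear part of $\bar{\mathbf x}$ has norm at most $C$. By (2.1), each block of $\Pi(x_0,\bar{\mathbf x}(x_0)+\mathbf u)$ has $\widetilde w$-norm at most $2B$, where $\widetilde w(r)=w(r/C)$. Another use of (4.3) shows that each block of $F$ has $\widetilde w$-norm at most $CB$. The dual norm of $V$ is $\sum_t|\ell_t|$, so (i) holds for $\widetilde w$.

Apply Corollary 3.3 with $P\mathbf u=u_1$. Since $g^o-u_1$ is affine, the claim follows for finite $N$.

Now let $N=\infty$ and consider the finite-horizon problems with zero final reward. By (4.3), their optimal paths from a fixed $x_0$ are bounded uniformly in time and horizon. Their first-stage policies are uniformly Lipschitz, as one sees by differentiating (4.2) in $x_0$. Every subsequential limit of the paths is a bounded solution of the infinite Euler system.

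Such a solution is the unique optimal path. Indeed, by strong concavity, a competitor with finite total reward has $\sum\beta^t|x_t|^2<\infty$. Sum the strong concavity inequalities at the bounded solution with weights $\beta^t$. The linear terms converge absolutely and cancel by (4.2), which proves optimality and uniqueness.

The finite-horizon policies therefore converge to $g^o$ uniformly on balls, and the estimate passes to the limit. ∎

## 5. Comparison with arbitrary ridge and radial approximation schemes

The obstruction is an oscillating function of an average of many simple terms. Such functions underlie the theorem that only analytic functions operate on Fourier algebras [17]. Related functions appear in depth separation results [9, 18, 19]. As in [19], we split the variables into two halves and project onto polynomials. A rank estimate then removes any need to bound the coefficients.

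For $(y,y')\in\mathbb R^m\times\mathbb R^m$, regarded as a point of the Euclidean space $\mathbb R^{2m}$, put
$$S(y,y')=\frac1m\sum_{j=1}^m\sin y_j\sin y_j' .$$
Let $\mu$ be the standard Gaussian measure on $\mathbb R^m$ restricted, without normalization, to $\{|y|\le2\sqrt m\}$. Its mass is at least $3/4$. Write $\|\cdot\|_2$ for the norm of $\mathcal L_2(\mu\times\mu)$.

**Lemma 5.1.** *For each $\eta\in(0,1]$ there are $c,m_0>0$ with the following property. If $m\ge m_0$ and $g$ is a complex linear combination of at most $e^{cm}$ units on $\mathbb R^{2m}$, then $\|e^{i\eta mS}-g\|_2\ge1/4$.*

*Proof.* Let $f=e^{i\eta mS}$, so that $\|f\|_2\ge3/4$. On one-dimensional Gaussian space, the kernel $e^{i\eta\sin y\sin y'}$ has Hilbert–Schmidt norm $1$ and is not of rank one. Its operator norm is therefore some $\theta<1$. Taking tensor powers and restricting, we see that the operator on $\mathcal L_2(\mu)$ with kernel $f$ has norm at most $\theta^m$.

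Let $Q$ be the orthogonal projection of $\mathcal L_2(\mu)$ onto polynomials of degree at most $D=16m$, acting in the variable $y$. We have $|\nabla_yf|^2\le m$. So, for each $y'$, the Hermite expansion of $f(\cdot,y')$ truncated at degree $D$ has squared Gaussian error at most $m/D$. Restriction to the ball can only decrease this error. Hence $\|f-Qf\|_2\le1/4$.

As a function of $y$, each unit is invariant under all orthogonal maps that fix a certain vector $t$, and $t$ does not depend on $y'$. The projection $Q$ commutes with these maps. Thus the projected unit is a polynomial in $\langle t,y\rangle$ and $|y|^2$. As $y'$ varies, it stays in a space of dimension at most $(D+1)^2$.

If $g$ has $n$ units, all the functions $Qg(\cdot,y')$ therefore lie in one space of dimension at most $n(D+1)^2$. Let $Q'$ be the orthogonal projection onto that space. Then
$$\|f-Qg\|_2\ge\|f-Q'f\|_2\ge\tfrac34-\sqrt n\,(D+1)\theta^m .$$
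Consequently
$$\|f-g\|_2\ge\|Qf-Qg\|_2\ge\tfrac12-\sqrt n\,(D+1)\theta^m .$$
This is at least $1/4$ when $n\le\theta^{-m}$ and $m$ is large. ∎

**Lemma 5.2.** *For each $\eta\in(0,1/200]$ there are $c,m_0>0$ with the following property. Let $m\ge m_0$, $0<A\le\eta/m$, $b_1=0$, and $b_2=-\pi/2$. Suppose that continuous real functions $f_0,f_1,f_2$ on $\mathbb R^{2m}$ satisfy*
$$f_0=\eta S\cos f_0,\qquad|f_l-\eta S\cos f_l-A\cos(mf_l+b_l)|\le3\eta A\quad(l=1,2).$$
*If $n\le e^{cm}$, then $e_n^*(f_l,\sqrt{8m})\ge A/32$ for some $l\in\{0,1,2\}$.*

*Proof.* Since $|S|\le1$, subtraction gives $|f_l-f_0|\le2A$. Using this and $Am\le\eta$, we get
$$|f_l-f_0-A\cos(mf_0+b_l)|\le7\eta A .$$
Also $|f_0-\eta S|\le\eta S^2$. Under the Gaussian measure, $S$ is an average of $m$ independent centered variables bounded by $1$. Hence $\|mS^2\|_2\le\sqrt3$, and
$$\Big\|\frac{(f_1-f_0)+i(f_2-f_0)}A-e^{i\eta mS}\Big\|_2\le18\eta .$$

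Suppose that all three errors are less than $A/32$. A scalar affine function is a unit, and $\mu\times\mu$ is supported in the ball of radius $\sqrt{8m}$. So $3(n+1)$ units approximate $e^{i\eta mS}$ within $18\eta+1/8<1/4$. For suitable $c$ and $m_0$, this contradicts Lemma 5.1. ∎

In the rest of this section $d>2m$. We let $S(x)$ depend on the first $2m$ coordinates of $x\in\mathbb R^d$, and we denote the last coordinate by $x^{(d)}$. Both $S$ and $\nabla S$ vanish on the last coordinate axis. The restriction of a unit to $\mathbb R^{2m}\times\{0\}$ is again a unit.

**Theorem 5.3.** *Let $w$ be admissible, $B>0$, $0<\beta\le1$, and $0<\alpha<\beta L$. There are $c,C>0$, depending only on these data, with the following property. For $n\ge2$, $\min\{d,\rho^2\}\ge C\ln n$, and every horizon allowed in* (4.1), *some problem satisfying* (A1) *and* (A2) *has*
$$e_n^*(g^o,\rho)\ge\frac{c}{w(C\ln n)} .$$

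*Proof.* Take $h_N(y)=-\frac L2|y|^2$ and
$$h(x,y)=-\frac L2\big(|x|^2+|y|^2\big)+(1+\beta)L\Big[\eta S(x)\sin y^{(d)}+\frac{A'}m\sin\big(my^{(d)}+b\big)\Big].$$
Here $m$ is so large that $w(m)\ge m$. With $A=\eta/w(m)$, we consider the three choices $A'=0$, $(A',b)=(A,b_1)$, and $(A',b)=(A,b_2)$.

The function $S(x)\sin y^{(d)}$ has Fourier mass $1$, and all its frequencies have length $\sqrt3$. The nonquadratic part $p$ therefore satisfies
$$\|\nabla p\|_w\le2L\eta\big(\sqrt3\,w(\sqrt3)+1\big),\qquad\|\nabla^2p\|\le8L\eta .$$
So (A1) and (A2) hold for a sufficiently small $\eta\le1/200$ that does not depend on $m$.

Let $x_t$, for $t\ge1$, be the point of the last coordinate axis whose coordinate $\tau_t$ solves
$$\tau_t=\eta S(x_{t-1})\cos\tau_t+A'\cos(m\tau_t+b).$$
The right side is a contraction in $\tau_t$. The resulting path is bounded and satisfies the Euler equations, so it is optimal.

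The last components of the three policies thus satisfy the hypotheses of Lemma 5.2. Choosing $m=\lceil C\ln n\rceil$ with $C$ large completes the proof. ∎

Theorems 4.1 and 5.3 together give the estimate announced in the introduction.

**Corollary 5.4.** *Fix the data of Theorem 5.3. Let $n\ge2$, $d\ge C\ln n$, and $C\sqrt{\ln n}\le\rho\le n^{1/4}$. For every allowed horizon,*
$$\frac c{w(C\ln n)}\le\sup e_n^*(g^o,\rho)\le\sup e_n(g^o,\rho)\le\frac C{w(c\ln n)},$$
*where the suprema are over all problems satisfying* (A1) *and* (A2).

In this range, as $n\to\infty$, we obtain the following rates.

| Weight $w(r)$ | Regularity of $\nabla p$ | Worst-case error |
|---|---|---|
| $(1+r)^\sigma$, $\sigma>1$ | Barron order $\sigma$ | $\Theta((\ln n)^{-\sigma})$ |
| $e^{ar^\theta}$, $0<\theta<1$ | Gevrey | $\exp(-\Theta((\ln n)^\theta))$ |
| $e^{ar}$ | analytic in a strip | $n^{-\Theta(1)}$ |

Since $r^{-1}\ln w(r)$ is nonincreasing, the worst-case error decays like a power of $n$ if and only if $w(r)\ge e^{ar}$ for some $a>0$.

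*Remark 5.5.* Let $w(r)=(1+r)^\sigma$ and let $d$ be large. By Theorem 5.3, accuracy $cd^{-\sigma}$ on the ball of radius $\sqrt d$ can require $e^{cd}$ units. By Lemma 3.2, polynomially many units approximate $\nabla p$ to the same accuracy. Thus a single maximization can create the curse of dimensionality. For ridge or radial kernels, no bound of order $n^{-1/2}$ such as that of [3] can hold for these policies with a constant polynomial in $d$.

The next result shows that the discount factor cannot be removed from (A2), even for analytic rewards.

**Proposition 5.6.** *For each $\beta\in(0,1)$ there are $B,L,\alpha,c,C>0$ with the following property. If $n\ge2$ and $\min\{d,\rho^2\}\ge C\ln n$, then some finite-horizon problem satisfies* (A1) *with $w(r)=e^r$, has $\alpha$-strongly concave $h$ and $h_N$, and obeys*
$$e_n^*(g^o,\rho)\ge c(\ln n)^{-2}.$$
*The horizon depends on $n$.*

*Proof.* Let $\lambda=\beta^{-1/3}$. Since $\beta\lambda^2<1$, the form
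$$q_0(\tau,\tau')=-\tfrac12(\tau'-\lambda\tau)^2+\tfrac a2(\beta\tau'^2-\tau^2)$$
is negative definite for a small $a>0$. Take
$$h(x,y)=q_0\big(x^{(d)},y^{(d)}\big)-\frac12\sum_{j<d}\big((x^{(j)})^2+(y^{(j)})^2\big)+\eta S(x)\sin y^{(d)},$$
$$h_N(y)=-\tfrac a2|y|^2+a'\sin\big(y^{(d)}+b\big).$$
We use either $a'=0$, or $a'=\eta(1-1/\lambda)$ with $b\in\{b_1,b_2\}$. For a small $\eta=\eta(\beta)\le1/200$, these rewards satisfy (A1) and are strongly concave, with constants depending only on $\beta$.

Let $x_0^{(d)}=0$. If $x_1,\dots,x_N$ lie on the last axis, the Euler equations hold in all other coordinates. So the optimal path has this form. Let $\tau_t$ be its last coordinates and put $v_t=\tau_t-\lambda\tau_{t-1}$. The terms containing $a$ telescope, and the objective becomes
$$-\frac12\sum_{t=1}^N\beta^{t-1}v_t^2+\eta S(x_0)\sin v_1+\beta^Na'\sin(\tau_N+b),\qquad\tau_N=\sum_{t=1}^N\lambda^{N-t}v_t .$$
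At the optimum, $|v_t|\le a'(\beta\lambda)^{N-t}$ for $t\ge2$. Also
$$\tau_1=\eta S(x_0)\cos\tau_1+A\cos(\tau_N+b),\qquad A=\beta a'\lambda^{-2(N-1)} .$$
It follows that $|\tau_N-\lambda^{N-1}\tau_1|\le\eta$ and $|\tau_1|\le2\eta$. With $m=\lceil\lambda^{N-1}\rceil$, we get $|\tau_N-m\tau_1|\le3\eta$.

For $a'\ne0$ and $\lambda^{N-1}\ge2$, we have $cm^{-2}\le A\le\eta/m$. So Lemma 5.2 applies to the three functions $\tau_1$. It remains to choose the least $N$ for which $\lambda^{N-1}$ exceeds a sufficiently large multiple of $\ln n$. ∎

## 6. Application to networks of coupled subsystems

Assumption (A1) bounds the nonquadratic part as a whole. In a network of $d$ subsystems, it is more natural to bound the contribution to each coordinate. We therefore give $\mathbb R^d$ and $\mathbb R^{2d}$ the maximum norm in the definition of $\|\cdot\|_w$, and we assume the following.

**(B1)** $h=q+p$ and $h_N=q_N+p_N$, where $q,q_N$ are polynomials of degree at most two whose Hessians have absolute row sums at most $L$. Every first partial derivative of $p$ and $p_N$ has $w$-norm at most $B$.

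**(B2)** At every point, each diagonal entry of $-\nabla^2h$ and of $-\nabla^2h_N$ exceeds the sum of the moduli of the other entries in its row by at least $\alpha$.

Dominant diagonal conditions were used in this setting by Araujo and Scheinkman [20].

**Theorem 6.1.** *Let $w$ be admissible and assume* (B1) *and* (B2). *For every $\beta\in(0,1]$ and every allowed horizon, each component $g_j^o$ of the optimal policy satisfies*
$$e_n(g_j^o,n^{1/4})\le C/w(c\ln n)\qquad(n\ge1),$$
*where $c,C$ depend only on $w,B,L,\alpha$.*

*Proof.* We follow the proof of Theorem 4.1. Condition (B2) implies strong concavity. For $h$, it says that $-(\nabla^2h\cdot a)_j\ge\alpha$ whenever $a_j=\|a\|_\infty=1$, and likewise for $h_N$. Averaging along rays therefore shows that it holds for $q,q_N$, and hence for $h^s,h_N^s$.

Each row of $H$ is obtained by adding two diagonally dominant rows with weights $1$ and $\beta$, with their diagonal entries aligned, and deleting any entries that belong to $x_0$. Hence $H$ is diagonally dominant with margin $\alpha$. On $V=\mathbb R^{Nd}$ with the maximum norm, we get
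$$\|H^{-1}\|,\ \|M^{-1}\|\le1/\alpha,\qquad\|M\|\le2L .$$
These bounds replace (4.3), and they give (ii).

The linear part of $\bar{\mathbf x}$ has norm at most $L/\alpha$. By (2.1), each scalar component of $F$ has $\widetilde w$-norm at most $2B/\alpha$, where $\widetilde w(r)=w(r/C)$. This gives (i). Apply Corollary 3.3 with $P$ a coordinate functional. The passage to $N=\infty$ is unchanged. ∎

For example, let $p$ be a sum of local terms, each involving a bounded number of coordinates and having uniformly bounded norm for the weight $e^{ar}$. Suppose that every coordinate occurs in a bounded number of terms, and let $p_N$ have the same form. Then the condition on $p,p_N$ in (B1) holds for $w(r)=e^{ar/2}$, with $B$ independent of $d$. Under the remaining hypotheses of Theorem 6.1, an affine function and $\max\{d^2,C\epsilon^{-C}\}$ cosine units approximate each component of the policy within $\epsilon$ on $[-1,1]^d$.

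For comparison, Sperl et al. [21] approximate value functions by sums of functions on graph neighborhoods. They assume a decay of sensitivities that dominates the growth of the neighborhoods, and they establish such decay for classes of linear-quadratic problems. The number of variables in each of their terms grows with the required accuracy. Under diagonal dominance, the example above gives a number of units polynomial in $d$ and $1/\epsilon$ for the policies of nonlinear problems on every graph of bounded degree.
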